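# How much almost convexity does an obstacle require?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We minimize $\int F(x')\,dt$, with $F$ lower semicontinuous, superlinear and possibly infinite, among curves with fixed endpoints that stay in a closed set $S\subset\mathbb R^n$. We ask when this integral attains the minimum of its convexification. This happens for all sets with continuous boundary and all boundary data if and only if $F$ is almost convex on those faces of its bipolar that do not span $\mathbb R^n$. In the plane, if the initial point is interior, it happens for every such $F$ and every region bounded by finitely many disjoint Jordan curves. For $n\ge3$, by contrast, the class of topological half-spaces requires full almost convexity, up to the value of $F$ at the origin.

**Keywords:** calculus of variations, nonconvex integrals, almost convexity, state constraints.

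**2020 Mathematics Subject Classification:** 49J05, 49J45, 34A60.

## 1 Introduction

This paper deals with the nonconvex integral

$$I(x(\cdot)):=\int_a^b F(x'(t))\,dt\quad\text{on }\mathcal X_{A,B}(S).\tag{1.1}$$

Here $S\subset\mathbb R^n$ is a closed set, whose complement is the obstacle, and

$$\mathcal X_{A,B}(S):=\{x(\cdot)\in W^{1,1}([a,b],\mathbb R^n):\ x(a)=A,\ x(b)=B,\ x([a,b])\subset S\}.$$

Throughout, $F:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (lsc), not identically $\infty$, and superlinear, that is, $F(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. Replacing $F$ by its bipolar gives

$$I_c(x(\cdot)):=\int_a^b F^{**}(x'(t))\,dt\quad\text{on }\mathcal X_{A,B}(S).$$

Minimizers of $I$ and of $I_c$ are called *true* and *relaxed* minimizers, respectively. By the direct method, a relaxed minimizer exists as soon as $I_c$ takes a finite value. We call problem (1.1) *exact* if either $I_c$ takes no finite value, or some $x(\cdot)\in\mathcal X_{A,B}(S)$ satisfies

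$$I(x(\cdot))=\min I_c .$$

Since $I\ge I_c$, such a curve is a true minimizer.

Almost convexity was introduced for sets in (Cellina and Ornelas, 2003) and for functions in (Carlota and Ornelas, 2007). The existence theorems of the latter paper and of (Carlota and Chá) allow infinite lagrangians, so they can handle state constraints. In particular, (1.1) is exact for every closed $S$ if $F$ is almost convex. When $S=\mathbb R^n$, on the other hand, no convexity is needed. This raises the question of how much almost convexity is required by a constraint that leaves room on one side of the curve.

The closest earlier work is (Amar and Mariconda, 1995). There a multidimensional Liapunov-type theorem gives minimizers that avoid a prescribed open set, under additional hypotheses on the integrand; see also the one-sided Liapunov theorem of (Amar and Cellina, 1994). Relaxation theorems for general dynamics under state constraints, such as (Frankowska and Rampazzo, 2000), use inward pointing conditions and give approximate trajectories. We know of no earlier necessary and sufficient condition for exactness.

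We show that almost convexity is needed precisely on the *thin* faces of $F^{**}$, those that do not span $\mathbb R^n$. Let $F_0$ be the function obtained from $F$ by changing its value at the origin to $F^{**}(0)$. For each class of sets below, the table gives the necessary and sufficient condition for exactness for all sets in the class and all data with $A\in\operatorname{int}S$.

| Class of sets $S$ | $n=2$ | $n\ge3$ |
|---|---|---|
| smooth boundary, or continuous boundary | no condition | $F_0$ almost convex on thin faces |
| topological half-spaces | no condition | $F_0$ almost convex |
| all closed sets | $F_0$ almost convex | $F_0$ almost convex |

The main step is to show that a relaxed minimizer meets only countably many faces that span $\mathbb R^n$. While its velocity is in such a face, the curve can be lifted off the obstacle at no cost, by a translation combined with a change of time. The remaining velocities are treated by the reparametrization method of the papers above.

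## 2 Almost convex functions and their faces

Adding a constant, we assume that $F\ge0$. We write $\operatorname{dom}F^{**}$ for the set where $F^{**}$ is finite, and ri and aff for relative interior and affine hull. We call $\xi$ a *contact velocity* if $F(\xi)=F^{**}(\xi)<\infty$.

**Definition 2.1.** A *splitting* of $\xi\in\operatorname{dom}F^{**}$ is a finite family of velocities $\xi_i$ and weights $\alpha_i>0$ such that

$$\sum\alpha_i=1,\qquad \sum\alpha_i\xi_i=\xi,\qquad \sum\alpha_iF(\xi_i)=F^{**}(\xi).$$

It is *radial* if every $\xi_i$ is a nonnegative multiple of $\xi$. The function $F$ is *almost convex* if every $\xi\in\operatorname{dom}F^{**}$ has a radial splitting.

Since $F$ is lsc and superlinear, every $\xi\in\operatorname{dom}F^{**}$ has a splitting (Hiriart-Urruty and Lemaréchal, 1993, Lemma X.1.5.3). The velocities of a splitting are contact velocities, and $F^{**}$ is affine on their convex hull. Hence a radial splitting can be reduced to its smallest and largest multiples $\lambda\xi$ and $\Lambda\xi$, where $0\le\lambda\le1\le\Lambda$. So Definition 2.1 agrees with (Carlota and Ornelas, 2007, Def. 1).

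For $\xi\in\operatorname{dom}F^{**}$, consider the face of the epigraph of $F^{**}$ that contains $(\xi,F^{**}(\xi))$ in its relative interior. Its projection $\Phi(\xi)$ on $\mathbb R^n$ will be called the *face of* $\xi$.

**Proposition 2.1.** Let $\xi\in\operatorname{dom}F^{**}$.

(i) The set $\Phi(\xi)$ is compact and convex, $\xi\in\operatorname{ri}\Phi(\xi)$, and $F^{**}$ is affine on $\Phi(\xi)$. If $\eta\in\Phi(\xi)$ then $\Phi(\eta)\subset\Phi(\xi)$, with equality when $\eta\in\operatorname{ri}\Phi(\xi)$.

(ii) A probability measure $\nu$ with barycenter $\xi$ and $\int F^{**}d\nu=F^{**}(\xi)$ is concentrated on $\Phi(\xi)$.

(iii) The extreme points of $\Phi(\xi)$ are contact velocities. The set $\Phi(\xi)$ spans $\mathbb R^n$ if and only if the velocities of some splitting of $\xi$ do.

*Proof.* We use three facts about a closed convex set (Rockafellar, 1970, §18). Its faces are closed, their relative interiors partition it, and a convex subset lies in any face met by its relative interior.

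The face defining $\Phi(\xi)$ lies in the graph of $F^{**}$. Otherwise $(\xi,F^{**}(\xi))$ would be a proper convex combination of two points of the epigraph, one of them strictly above the graph, contradicting convexity. Thus $F^{**}$ is affine on $\Phi(\xi)$, which is bounded by superlinearity, and (i) follows.

For (ii), take the image of $\nu$ under $\eta\mapsto(\eta,F^{**}(\eta))$ and the closed convex hull of its support. The barycenter $(\xi,F^{**}(\xi))$ is in the relative interior of this hull, because any supporting hyperplane through it contains the support. So the hull lies in the face.

By (i) and (ii), the velocities of a splitting of any $\eta\in\Phi(\xi)$ lie in $\Phi(\xi)$. This gives the first claim of (iii) and the "if" part of the second. Conversely, suppose that $\Phi(\xi)$ spans $\mathbb R^n$, and let $\eta$ be the average of $n$ linearly independent extreme points. Write $\xi=\varepsilon\eta+(1-\varepsilon)\zeta$ with $0<\varepsilon<1$ and $\zeta\in\Phi(\xi)$, and split $\zeta$. □

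**Definition 2.2.** A face is *wide* if its linear span is $\mathbb R^n$, and *thin* otherwise. We say that $F$ is *almost convex on thin faces* if every $\xi\in\operatorname{dom}F^{**}$ with $\Phi(\xi)$ thin has a radial splitting.

Equivalently, every $\xi\in\operatorname{dom}F^{**}$ splits either radially or into velocities that span $\mathbb R^n$. The function

$$F_0(0):=F^{**}(0),\qquad F_0(\xi):=F(\xi)\quad\text{for }\xi\ne0$$

is again lsc and superlinear. It has the same bipolar as $F$, hence the same faces.

**Proposition 2.2.** Suppose that $\xi\in\operatorname{dom}F^{**}$ has no radial splitting for $F_0$. Then there is $\xi_0\in\Phi(\xi)$ with

$$F^{**}(\xi_0)<F(\xi_0),\qquad 0\notin\operatorname{aff}\Phi(\xi_0),$$

and the span of $\Phi(\xi)$ has dimension at least $2$. In particular, $F_0$ is always almost convex on thin faces when $n\le2$.

*Proof.* Clearly $\xi\neq0$. Write $\Phi(\xi)\cap[0,\infty)\xi=[\lambda\xi,\Lambda\xi]$. If both endpoints were contact velocities for $F_0$, they would give a radial splitting. Let $\xi_0$ be an endpoint that is not a contact velocity for $F_0$. Then $\xi_0\ne0$, so $F^{**}(\xi_0)<F(\xi_0)$ and $\xi_0$ is also an endpoint of $\Phi(\xi)\cap\mathbb R\xi$.

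If $0\in\operatorname{aff}\Phi(\xi_0)$, then $\Phi(\xi_0)\subset\Phi(\xi)$ would contain a nontrivial segment of $\mathbb R\xi$ centered at $\xi_0$, which is impossible. Finally, $\Phi(\xi_0)$ is not a point, by Proposition 2.1(iii), so its span has dimension at least $2$. □

The next two propositions describe standard operations on absolutely continuous (AC) curves.

**Proposition 2.3.** Let $w:[a,b]\to\mathbb R^n$ be AC, and let $u\in L^1(a,b)$ be nonnegative, with $w'=0$ a.e. on $\{u=0\}$. Set $\theta(t):=a+\int_a^tu$. Then there is an AC curve $z$ on $[a,\theta(b)]$ such that $z\circ\theta=w$ and $z'\circ\theta=w'/u$ a.e. on $\{u>0\}$. For every Borel $H:\mathbb R^n\to[0,\infty]$,

$$\int_a^{\theta(b)}H(z'(s))\,ds=\int_{\{u>0\}}u(t)\,H\!\left(\frac{w'(t)}{u(t)}\right)dt.$$

*Proof.* The map $\theta$ carries the measure $u\,dt$ to Lebesgue measure. The function $\rho(s):=\min\theta^{-1}(s)$ satisfies $\rho(\theta(t))=t$ for $u\,dt$-a.e. $t$. Hence $\int_a^{\theta(t)}g\circ\rho=\int_a^tg\,u$ for every Borel $g$ that is nonnegative or $u\,dt$-integrable. Take a Borel representative $g$ of $w'/u$, extended by zero on $\{u=0\}$, and set $z(s):=w(a)+\int_a^sg\circ\rho$. □

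**Proposition 2.4.** Let $z\in\mathcal X_{A,B}(S)$ with $I_c(z)<\infty$, and let $U:=\{t\in(a,b):z(t)\in\operatorname{int}S\}$. There is $x\in\mathcal X_{A,B}(S)$ such that $I_c(x)\le I_c(z)$, $x'$ is a contact velocity a.e. on $U$, and $x'=z'$ a.e. outside $U$.

*Proof.* Write $U$ as a union of countably many nonoverlapping compact intervals $J$, each mapped by $z$ into an open ball contained in $S$. On $J$, take a splitting $(\xi_i,\alpha_i)$ of the mean velocity of $z$. Divide $J$ into $N$ equal parts, and in each part use the velocity $\xi_i$ during a fraction $\alpha_i$ of the time. The resulting curve has the same endpoints as $z|_J$ and stays in the ball if $N$ is large. By Jensen's inequality its cost is at most $\int_JF^{**}(z')$.

Use these velocities on the intervals $J$, and $z'$ elsewhere. The resulting function is integrable, because $F^{**}$ is superlinear. It has the same integral as $z'$ on each $J$. Hence its primitive $x$ with $x(a)=A$ agrees with $z$ outside the interiors of the intervals, and is the required curve. □

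All our negative results come from one test problem.

**Proposition 2.5.** Suppose that $\xi\in\operatorname{dom}F^{**}$ has no radial splitting for $F_0$. There are linear coordinates, with basis $e_1,\dots,e_n$, and a constant $M\ge1$ with the following property. Let

$$[a,b]=[0,1],\qquad A=0,\qquad B=e_1,$$

and let $S$ be any closed set containing the segment $[A,B]$. Then $\min I_c=F^{**}(e_1)<\infty$, and every $x\in\mathcal X_{A,B}(S)$ with $I(x)=\min I_c$ satisfies

$$x_1(t)=t,\qquad |x'(t)|\le M,\qquad x'(t)\ne e_1\qquad\text{for a.e. }t.\tag{2.1}$$

If $\Phi(\xi)$ is thin, the coordinates can be chosen so that also $x_n\equiv0$.

*Proof.* Take $\xi_0$ as in Proposition 2.2. Since $0\notin\operatorname{aff}\Phi(\xi_0)$, we can choose coordinates in which $\xi_0=e_1$ and the first coordinate equals $1$ on $\Phi(e_1)$. If $\Phi(\xi)$ is thin, so is $\Phi(e_1)$, and we can also make the last coordinate vanish on it. Let $M$ bound the norm on $\Phi(e_1)$.

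By Jensen's inequality, $t\mapsto te_1$ is a relaxed minimizer. If $I(x)=F^{**}(e_1)$, then $I_c(x)=I(x)=F^{**}(e_1)$. So $x'$ is a.e. a contact velocity, which excludes $e_1$, and it lies a.e. in $\Phi(e_1)$ by Proposition 2.1(ii). □

## 3 Main results

Given $y\in\mathcal X_{A,B}(S)$, call $t_0\in(a,b)$ *liftable* if there are $v\in\mathbb R^n$ and $\delta>0$ such that

$$y(t)+\sigma v\in\operatorname{int}S\qquad\text{for }|t-t_0|<\delta,\quad 0<\sigma<\delta.$$

If $y(t_0)\in\operatorname{int}S$, one may take $v=0$. All our existence results rest on the following theorem.

**Theorem 3.1.** Let $S\subset\mathbb R^n$ be closed, and let $y_c$ be a relaxed minimizer with $I_c(y_c)<\infty$. Assume that for a.e. $t$ at least one of the following holds:

(R) $y_c'(t)$ has a radial splitting;

(W) $\Phi(y_c'(t))$ is wide and $t$ is liftable.

Then (1.1) is exact. If $A\in\operatorname{int}S$, it is enough that the splittings in (R) be splittings for $F_0$.

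*Proof.* **(a)** We begin with a form of the DuBois-Reymond condition, obtained by reparametrization as in (Ambrosio, Ascenzi and Buttazzo, 1989). The function

$$G(u,\xi):=u\,F^{**}(\xi/u),\qquad u>0,\ \xi\in\mathbb R^n,$$

is convex and positively homogeneous. For $\xi\in\operatorname{dom}F^{**}$, let $q^-(\xi)\le q^+(\xi)$ be the left and right derivatives of $G(\cdot,\xi)$ at $u=1$, with values in $[-\infty,\infty]$. We claim that there is $c\in[-\infty,\infty]$ such that $y_c'(t)$ belongs, for a.e. $t$, to

$$\Sigma:=\{\xi\in\operatorname{dom}F^{**}:\ q^-(\xi)\le c\le q^+(\xi)\}.$$

Otherwise there are real numbers $c_1,c_2$ with

$$\operatorname{ess\,inf}q^+(y_c')<c_1<c_2<\operatorname{ess\,sup}q^-(y_c').$$

For small $\varepsilon>0$, the sets

$$T_1:=\{t:G(1+\varepsilon,y_c')\le F^{**}(y_c')+c_1\varepsilon<\infty\},$$

$$T_2:=\{t:G(1-\varepsilon,y_c')\le F^{**}(y_c')-c_2\varepsilon<\infty\}$$

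then have positive measure, and they are disjoint by convexity. Shrink one of them so that $|T_1|=|T_2|>0$. Proposition 2.3, with $w=y_c$ and $u=1+\varepsilon\chi_{T_1}-\varepsilon\chi_{T_2}$, gives an admissible curve of relaxed cost at most $I_c(y_c)-(c_2-c_1)\varepsilon|T_1|$. This contradicts minimality.

**(b)** We show that only countably many wide faces have a point of $\Sigma$ in their relative interior. Call this family $\mathcal F$.

First, $q^\pm$ are constant on the relative interior of any face $\Phi$. Indeed, given $\xi,\eta\in\operatorname{ri}\Phi$, write $\xi=\alpha\eta+(1-\alpha)\zeta$ with $\zeta\in\Phi$ and $0<\alpha<1$. Since $G$ is convex and $F^{**}$ is affine on $\Phi$,

$$G(1+\alpha s,\xi)-G(1,\xi)\le\alpha\,[G(1+s,\eta)-G(1,\eta)]\qquad\text{for }s>-1.$$

Hence $q^+(\xi)\le q^+(\eta)$ and $q^-(\xi)\ge q^-(\eta)$, and equality follows by symmetry. Thus $\operatorname{ri}\Phi\subset\Sigma$ for every $\Phi\in\mathcal F$.

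Faces of dimension $n$ have disjoint interiors, so there are countably many. Any other $\Phi\in\mathcal F$ has dimension $n-1$ and satisfies $0\notin\operatorname{aff}\Phi$. Therefore the cone

$$K_\Phi:=\{\sigma\xi:\ \sigma>0,\ \xi\in\operatorname{ri}\Phi\}$$

is open. No point $\xi$ lies in three of these cones. If it did, there would be $u_1<u_2<u_3$ with the points $\xi/u_i\in\Sigma$ in the relative interiors of the three faces. By homogeneity, $q^\pm(\xi/u_i)$ are the one-sided derivatives of $G(\cdot,\xi)$ at $u_i$. Since

$$q^-(\xi/u_3)\le c\le q^+(\xi/u_1),$$

the convex function $G(\cdot,\xi)$ would be affine on $[u_1,u_3]$. Then $F^{**}$ would be affine on $[\xi/u_3,\xi/u_1]$. This segment would lie in $\Phi(\xi/u_2)$, forcing $0\in\operatorname{aff}\Phi(\xi/u_2)$, a contradiction.

Each cone contains a rational point, so $\mathcal F$ is countable.

**(c)** We now lift the curve off the obstacle. The liftable times form an open set. Write it as a union of countably many nonoverlapping compact intervals $J_i$, with vectors $v_i$ and numbers $\delta_i>0$ such that

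$$y_c(t)+\sigma v_i\in\operatorname{int}S\qquad\text{for }t\in J_i,\quad 0<\sigma\le\delta_i.\tag{3.1}$$

Fix $i$ and $\Phi\in\mathcal F$. As $\Phi$ is wide, we can write $v_i=\sum_j\beta_j\eta_j$ with $\eta_j\in\Phi$ and $\beta_j\in\mathbb R$. Put

$$\mu:=\sum_j\beta_j,\qquad \kappa:=\sum_j\beta_jF^{**}(\eta_j).$$

For $\xi\in\operatorname{ri}\Phi$, the point $(\xi+sv_i)/(1+s\mu)$ is an affine combination of $\xi$ and the $\eta_j$. So it belongs to $\Phi$ for small $|s|$, uniformly for $\xi$ in a compact subset of $\operatorname{ri}\Phi$. For such $s$,

$$G(1+s\mu,\ \xi+sv_i)=F^{**}(\xi)+s\kappa.$$

Let $W$ be the set of times at which (W) holds. By (a) and (b), up to a null set $W$ is a disjoint union of countably many measurable sets $C_k$ of positive measure with the following property. Each $C_k$ lies in some $J_{i(k)}$, and there are numbers $r_k>0$, $\mu_k$, $\kappa_k$ such that

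$$G\big(1+s\mu_k,\ y_c'(t)+sv_{i(k)}\big)=F^{**}(y_c'(t))+s\kappa_k\qquad\text{for }t\in C_k,\ |s|\le r_k.\tag{3.2}$$

Choose $\varepsilon_k\in(0,r_k]$ so small that

$$\varepsilon_k(b-a)\le\delta_{i(k)},\qquad \varepsilon_k\big(|v_{i(k)}|+|\mu_k|+|\kappa_k|\big)\le\tfrac12,$$

and set

$$h_k(t):=\varepsilon_k\min\{|C_k\cap[a,t]|,\ |C_k\cap[t,b]|\}.$$

This Lipschitz function vanishes outside the interior of $J_{i(k)}$ and is positive a.e. on $C_k$. Its derivative is $\pm\varepsilon_k$ a.e. on $C_k$ and zero a.e. elsewhere. Define

$$w:=y_c+\sum_kh_k\,v_{i(k)},\qquad u:=1+\sum_k\mu_k\,h_k'.$$

Since the $C_k$ are disjoint, $w-y_c$ is Lipschitz, $\frac12\le u\le\frac32$, and $\int_a^bu=b-a$. Moreover $\sum_{i(k)=i}h_k\le\delta_i$ for every $i$. By (3.1), $w\in\mathcal X_{A,B}(S)$ and $w(t)\in\operatorname{int}S$ for a.e. $t\in W$. By (3.2),

$$\int_a^bG(u,w')\,dt=I_c(y_c)+\sum_k\kappa_k\int_a^bh_k'\,dt=I_c(y_c).$$

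So the curve $z$ given by Proposition 2.3 is a relaxed minimizer. The change of time $\theta$ is bi-Lipschitz, and $z'(\theta(t))=y_c'(t)$ for a.e. $t\notin W$. Therefore, at almost every time, either $z$ is in $\operatorname{int}S$ or $z'$ has a radial splitting.

**(d)** Apply Proposition 2.4 to $z$. A contact velocity has a trivial radial splitting. We thus obtain a relaxed minimizer $y$ such that $y'(t)$ has a radial splitting for a.e. $t$.

**(e)** This step is the reparametrization argument of (Cellina and Ornelas, 2003), in the form used by (Carlota and Chá). Where $y'$ is a contact velocity, set $\lambda=\Lambda=\alpha=1$. Elsewhere choose $0\le\lambda<1<\Lambda$ and $0<\alpha<1$ such that

$$(1-\alpha)\lambda+\alpha\Lambda=1,\qquad (1-\alpha)F(\lambda y')+\alpha F(\Lambda y')=F^{**}(y').$$

These conditions are Borel, so the choice can be made measurable by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). Let $E_0:=\{t:\lambda(t)=0\}$. Outside $E_0$, put

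$$f_1:=\frac{(1,F(\lambda y'))}{\lambda},\qquad f_2:=\frac{(1,F(\Lambda y'))}{\Lambda},\qquad p:=(1-\alpha)\lambda\in[0,1].$$

Then $pf_1+(1-p)f_2=(1,F^{**}(y'))$.

Partition $[a,b]\setminus E_0$, up to a null set, into countably many measurable sets $C$ on which $f_1$ and $f_2$ are bounded. By Liapunov's theorem (Cesari, 1983, 16.1.v), each $C$ has a measurable subset $C'$ with

$$\int_{C'}f_1+\int_{C\setminus C'}f_2=\int_C\big(1,F^{**}(y')\big).$$

Set $u:=1/\lambda$ on the sets $C'$ and $u:=1/\Lambda$ elsewhere, including on $E_0$. On $E_0$ we have $\alpha=1/\Lambda$. With $T_0:=\int_{E_0}(1-1/\Lambda)$ and the convention $0\cdot\infty=0$, summation gives

$$\int_a^bu\,dt+T_0=b-a,\qquad \int_a^bu\,F(y'/u)\,dt+T_0F(0)=I_c(y).$$

Reparametrize $y$ by Proposition 2.3, and let the curve rest at $B$ during the remaining time $T_0$. The result $x$ satisfies $I(x)=\min I_c$.

**(f)** Finally, suppose that $A\in\operatorname{int}S$ and that (R) refers to $F_0$. What we have proved gives $x\in\mathcal X_{A,B}(S)$ with $\int_a^bF_0(x')=\min I_c$. Let $T:=|\{x'=0\}|$. If $T=0$, we are done.

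Otherwise $F^{**}(0)<\infty$. Remove the rest times by Proposition 2.3, with $u=\chi_{\{x'\ne0\}}$. Proposition 2.4, applied to the constant curve $A$, gives a loop in $S$ of duration $T$ and true cost at most $TF^{**}(0)$. Placing this loop first, we obtain an admissible curve of true cost at most $\int_a^bF_0(x')=\min I_c$. □

A *$C^0$-domain* is a closed set which, near each of its boundary points, coincides in suitable linear coordinates with the epigraph of a continuous function. A *$C^\infty$-domain* is defined likewise, with a smooth function. In the statements below, the interval $[a,b]$ is arbitrary. In the proofs, $\beta:\mathbb R\to[0,\infty)$ is a smooth function with zero set $[\frac13,\frac23]$.

**Theorem 3.2.** The following are equivalent:

(i) $F$ is almost convex on thin faces;

(ii) (1.1) is exact for every $C^0$-domain $S$ and all $A,B\in S$;

(iii) (1.1) is exact for every $C^\infty$-domain $S$ and all $A,B\in S$.

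The following are also equivalent:

(i$_0$) $F_0$ is almost convex on thin faces;

(ii$_0$) (1.1) is exact for every $C^0$-domain $S$, all $A\in\operatorname{int}S$ and all $B\in S$;

(iii$_0$) (1.1) is exact for every $C^\infty$-domain $S$ and all $A,B\in\operatorname{int}S$.

If $F^{**}$ is real valued and (i), respectively (i$_0$), fails, then there are data as in (iii), respectively (iii$_0$), for which $I$ has a finite infimum and no minimizer.

*Proof.* **(a)** For a curve in a $C^0$-domain, every $t\in(a,b)$ is liftable: at a boundary point, take $v$ to be the vertical direction of the local epigraph. So Theorem 3.1 gives (i) ⇒ (ii) and (i$_0$) ⇒ (ii$_0$). The implications (ii) ⇒ (iii) and (ii$_0$) ⇒ (iii$_0$) are trivial.

**(b)** Suppose that (i$_0$) fails, so that $n\ge3$ by Proposition 2.2. Take the coordinates and data of Proposition 2.5 for a velocity with a thin face, and let

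$$S:=\{s\in\mathbb R^n:\ s_n\ge s_2^2+\dots+s_{n-1}^2-\beta(s_1)\}.$$

This $C^\infty$-domain contains $[A,B]$, and $A,B$ are interior points. A curve with $I(x)=\min I_c$ would have $x_1(t)=t$ and $x_n\equiv0$. The constraint would then force $x(t)=te_1$ on $[\frac13,\frac23]$, contradicting (2.1). So (iii$_0$) fails, and hence (iii) fails too.

**(c)** Suppose that (i$_0$) holds but (i) fails. Then some $\xi$ with a thin face has a radial splitting for $F_0$ that is not a splitting for $F$. That splitting uses the velocity $0$, and $F^{**}(0)<F(0)$. Moreover $\Phi(0)\subset\Phi(\xi)$ is thin.

Choose coordinates with $\Phi(0)\subset\{s_n=0\}$, and take

$$S:=\{s:\ s_n\ge s_1^2+\dots+s_{n-1}^2\},\qquad A=B=0,\qquad [a,b]=[0,1].$$

Then $\min I_c=F^{**}(0)$. By Proposition 2.1(ii), a curve with $I(x)=F^{**}(0)$ has $x_n\equiv0$. So it is constant and costs $F(0)$, a contradiction. Thus (iii) fails.

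**(d)** Let $F^{**}$ be real valued, hence continuous. In both (b) and (c), the curve

$$y_\varepsilon(t):=tB+\varepsilon\min\{t,1-t\}\,e_n$$

lies in $\operatorname{int}S$ for $0<t<1$, and $I_c(y_\varepsilon)\to F^{**}(B)=\min I_c$ as $\varepsilon\downarrow0$. Proposition 2.4 then gives $\inf I=\min I_c$. We have seen that $I$ does not attain this value. □

In the plane the boundary need not be a graph. We say that the obstacle is *locally connected at* $Q\in\partial S$ if every open disc $D$ centered at $Q$ contains a concentric open disc $N$ such that $N\setminus S$ lies in a single component of $D\setminus S$. By the Schoenflies theorem, this holds at every boundary point of a closed region bounded by finitely many disjoint Jordan curves. It also holds for planar *topological half-spaces*. In any dimension, this term means images of a closed half-space under a homeomorphism of $\mathbb R^n$.

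**Theorem 3.3.** Let $S\subset\mathbb R^2$ be closed, and let the obstacle be locally connected at $\mathcal H^1$-almost every point of $\partial S$. If $A\in\operatorname{int}S$, or if $F(0)=F^{**}(0)$, then (1.1) is exact.

*Proof.* We select a taut relaxed minimizer and show that it is locally convex, with the obstacle on one side. For shortest paths this picture is known; see (Bourgin and Renz, 1989) and, for polygonal regions, (Hershberger and Snoeyink, 1994).

**(a)** Assume that $\min I_c<\infty$. The relaxed minimizers form a weakly compact subset of $W^{1,1}$. Among them choose $y$ minimizing $\int_a^b\sqrt{1+|y'|^2}\,dt$. By Jensen's inequality and the strict convexity of this integrand, for $t'<t''$,

$$[y(t'),y(t'')]\subset S\quad\Longrightarrow\quad y\text{ is affine on }[t',t''].\tag{3.3}$$

In particular, $y$ is constant between any two times at which it takes the same value. Hence its arclength parametrization is injective.

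**(b)** Let $Q:=y(t_0)\in\partial S\setminus\{A,B\}$ be a point at which the obstacle is locally connected. We show that $t_0$ is liftable.

Take an open disc $D$ centered at $Q$ whose closure avoids $A$ and $B$. Let $\gamma$ be the image under $y$ of the component of $y^{-1}(D)$ that contains $t_0$. By (a), $\gamma$ is a simple arc in $D$ joining two distinct points of $\partial D$. Hence $D\setminus\gamma$ has exactly two components $D^+$ and $D^-$, and $\gamma$ lies in the boundary of each (Newman, 1951, Chapter V).

Choose $N$ as in the definition of local connectedness. Since $\gamma\subset S$, we can label the components so that $N\setminus S\subset D^-$. Then

$$N\cap D^+\subset\operatorname{int}S.\tag{3.4}$$

The set $Z:=N\setminus D^+$ is convex. Otherwise some segment with endpoints in $Z$ would contain an open subsegment lying in $N\cap D^+$, with both endpoints on $\gamma$. By (3.4) and (3.3), that subsegment would be part of $\gamma$, which is absurd.

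Pick $Q'\in N\cap D^-$ and let $v:=Q-Q'$. For $t$ near $t_0$ and small $\sigma>0$,

$$y(t)\in\gamma,\qquad y(t)-v\in N\cap D^-\subset\operatorname{int}Z,\qquad y(t)+\sigma v\in N.$$

If $y(t)+\sigma v$ were in $Z$, convexity would give $y(t)\in\operatorname{int}Z$, contradicting $y(t)\in\partial D^+$. So $y(t)+\sigma v\in N\cap D^+$, and $t_0$ is liftable by (3.4).

**(c)** By (b), every non-liftable time in $(a,b)$ is mapped by $y$ into a fixed $\mathcal H^1$-null set. By the area formula, $y'=0$ at almost every such time, and the velocity $0$ then has a radial splitting for $F_0$. By Proposition 2.2, so does every velocity with a thin face. Hence, for a.e. $t$, either (W) holds or (R) holds for $F_0$. Theorem 3.1 now applies, since either $A\in\operatorname{int}S$ or $F_0=F$. □

There is no such extension in higher dimension.

**Theorem 3.4.** The following are equivalent:

(i) $F_0$ is almost convex;

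(ii) (1.1) is exact for every closed $S$, all $A\in\operatorname{int}S$ and all $B\in S$.

If $n\ge3$, they are also equivalent to:

(iii) (1.1) is exact for every topological half-space $S$ and all $A,B\in\operatorname{int}S$.

*Proof.* Theorem 3.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. Suppose that (i) fails. Take the coordinates, the data and the constant $M$ of Proposition 2.5.

**(a)** In the set $S:=\{s:|(s_2,\dots,s_n)|\le\beta(s_1)\}$, a curve with $x_1(t)=t$ equals $te_1$ on $[\frac13,\frac23]$. This contradicts (2.1), so (ii) fails.

**(b)** Let $n\ge3$. We use the Weierstrass function

$$\psi(t):=\sum_{k\ge0}10^{-k}\cos(100^k\pi t).$$

It satisfies $|\psi|\le2$, and on every interval $J$ of length $h\le1$,

$$\operatorname{osc}_J\psi\ge\sqrt h/15.\tag{3.5}$$

To see this, choose $m$ with $2\cdot100^{-m}\le h<200\cdot100^{-m}$. Then $J$ contains two consecutive multiples of $100^{-m}$. Between them, the term $k=m$ changes by $2\cdot10^{-m}$ and the later terms do not change. The earlier terms change in total by at most $(\pi/9)10^{-m}$. So the oscillation is at least $10^{-m}>\sqrt h/15$.

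Put $\varepsilon:=(400M)^{-2}$ and

$$S:=\Big\{s:\ s_n\ge\varepsilon^{-1/3}\big|\big(s_2-s_n\psi(s_1),\,s_3,\dots,s_{n-1}\big)\big|^{1/3}-\beta(s_1)\Big\}.$$

This set is the image of a continuous epigraph under the homeomorphism $s\mapsto s+s_n\psi(s_1)e_2$, so it is a topological half-space. It contains $[A,B]$, and $A,B$ are interior points.

Suppose that $I(x)=\min I_c$. By (2.1), on $[\frac13,\frac23]$ we have

$$0\le x_n\le M,\qquad |x_2-x_n\psi|\le\varepsilon x_n^3 .$$

Assume that $\rho:=x_n(t_0)>0$ for some $t_0\in[\frac13,\frac23]$. Let $J\subset[\frac13,\frac23]$ be an interval of length $h:=\varepsilon\rho^2$ containing $t_0$. On $J$ we have $x_n\le\rho+Mh\le2\rho$, and

$$|\rho\psi(t)-x_2(t_0)|\le2|\rho-x_n(t)|+\varepsilon x_n(t)^3+|x_2(t)-x_2(t_0)|\le3Mh+8\varepsilon\rho^3\le11M\varepsilon\rho^2 .$$

With (3.5), this gives $\sqrt\varepsilon\,\rho^2/15\le22M\varepsilon\rho^2$, which contradicts the choice of $\varepsilon$.

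Hence $x_n=0$ on $[\frac13,\frac23]$, and the constraint forces $x(t)=te_1$ there. This contradicts (2.1), so (iii) fails. □

Our first corollary is a planar bang-bang principle under state constraints. It needs no inward pointing condition.

**Corollary 3.5.** Let $K\subset\mathbb R^2$ be compact and nonempty, let $S$ be as in Theorem 3.3, and let $A\in\operatorname{int}S$. For every $T>0$, the inclusions $x'\in K$ and $x'\in\operatorname{co}K$ reach the same points at time $T$ by trajectories that start at $A$ and stay in $S$.

*Proof.* Apply Theorem 3.3 with $F=0$ on $K$ and $F=\infty$ elsewhere. □

The second corollary concerns moving obstacles.

**Corollary 3.6.** Let $f:\mathbb R^m\to(-\infty,\infty]$ be lsc, superlinear and not identically $\infty$. Consider the minimization of $\int_a^bf(x')\,dt$, with fixed endpoints, under the constraint $(t,x(t))\in S$. This problem is exact for all $C^0$-domains $S\subset\mathbb R^{1+m}$ and all boundary data if and only if $f^{**}$ is finite and affine near every point where $f^{**}<f$.

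*Proof.* Treat time as a state variable, setting $F(\tau,\xi):=f(\xi)$ for $\tau=1$ and $F(\tau,\xi):=\infty$ otherwise. Only contact velocities have radial splittings for $F$. The face of $(1,\xi)$ is wide exactly when the face of $\xi$ for $f$ has dimension $m$. Now apply Theorem 3.2. □

**Remark 3.1.** The integrand $(\xi_1-1)^2+(\xi_2^2-1)^2$ on $\mathbb R^2$ is not almost convex. Still, it has true minimizers in every closed Jordan region, for all interior endpoints. After adding $\xi_3^2$, it has no true minimizer for certain interior endpoints in a $C^\infty$-domain of $\mathbb R^3$. Indeed, the face $\{1\}\times[-1,1]\times\{0\}$ is thin and its midpoint has no radial splitting.

The two conditions in the last column of the table are different. Let $F=0$ on the twelve edges of the cube $[-1,1]^3$ and $F=\infty$ elsewhere. The cube and its six squares are wide faces, so both $F$ and $F_0$ are almost convex on thin faces. The center of a square, however, has no radial splitting.

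**Remark 3.2.** The exceptional set in Theorem 3.3 cannot be allowed to have small positive measure. Part (a) of the proof of Theorem 3.4 still works when the zero set of $\beta$ is any compact subset of $(0,1)$ of positive measure, because $x'=e_1$ a.e. on that set.

## Conclusion

For lsc superlinear integrands that depend only on the velocity, we have determined how much almost convexity is needed for exactness in each class of constraint sets in the table. For sets with continuous boundary it is needed on the thin faces and nowhere else. In the plane, with an interior initial point, this requirement disappears, even for arbitrary Jordan regions. In higher dimension it is a real restriction for smooth obstacles, and topological half-spaces require almost convexity of $F_0$ on every face.

The negative part of Theorem 3.4 asserts only that the relaxed minimum is not attained by $I$. It does not exclude a true minimizer with a larger value.

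## References

Amar, M. and Cellina, A. 1994. On passing to the limit for non-convex variational problems, *Asymptotic Analysis* **9.2**: 135–148.

Amar, M. and Mariconda, C. 1995. A nonconvex variational problem with constraints, *SIAM Journal on Control and Optimization* **33.1**: 299–307.

Ambrosio, L., Ascenzi, O. and Buttazzo, G. 1989. Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands, *Journal of Mathematical Analysis and Applications* **142**: 301–316.

Bourgin, R. D. and Renz, P. L. 1989. Shortest paths in simply connected regions in $\mathbb R^2$, *Advances in Mathematics* **76**: 260–295.

Carlota, C. and Chá, S. A new result on existence of minimizers for almost convex integrals.

Carlota, C. and Ornelas, A. 2007. Existence of vector minimizers for nonconvex 1-dim integrals with almost convex Lagrangian, *Journal of Differential Equations* **243.2**: 414–426.

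Cellina, A. and Ornelas, A. 2003. Existence of solutions to differential inclusions and to time optimal control problems in the autonomous case, *SIAM Journal on Control and Optimization* **42.1**: 260–265.

Cesari, L. 1983. *Optimization: Theory and Applications*, Springer-Verlag, New York.

Frankowska, H. and Rampazzo, F. 2000. Filippov's and Filippov–Ważewski's theorems on closed domains, *Journal of Differential Equations* **161**: 449–478.

Hershberger, J. and Snoeyink, J. 1994. Computing minimum length paths of a given homotopy class, *Computational Geometry* **4**: 63–97.

Hiriart-Urruty, J.-B. and Lemaréchal, C. 1993. *Convex Analysis and Minimization Algorithms II*, Springer-Verlag, Berlin.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*, Springer-Verlag, New York.

Newman, M. H. A. 1951. *Elements of the Topology of Plane Sets of Points*, second edition, Cambridge University Press, Cambridge.

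Rockafellar, R. T. 1970. *Convex Analysis*, Princeton University Press, Princeton.
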